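# Certified Learning for Safe Control of Linear Systems Can Require Nearly Cubic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines, up to logarithmic factors, how much a recursive safe-learning scheme must remember on an explicit family of linear systems. The systems have $2d$ states, $d$ inputs and $d^2$ unknown parameters, which multiply isotropic random states that the input cannot influence. The prior, the safe set and the disturbance set are boxes. A learner is *sound* if, for every plant in the prior and every admissible disturbance, it keeps the state safe and returns only gains whose contraction factor is within $\varepsilon$ of optimal. Let $d$ be large and $\varepsilon\le d^{-2}$. We prove that a sound learner that carries $M\ge d^2$ bits between batches of at most $cd^2/(\varepsilon\log d)$ samples needs
$$\Omega\Big(\frac{d^2}{\varepsilon}\max\Big\{1,\frac{d^3}{M\log d}\Big\}\Big)$$
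samples to return a gain with probability $1/2$. This holds for every set representation, update rule and input strategy. If also $\varepsilon\ge2^{-d}$ and $M\ge Cd^2\log(d/\varepsilon)$, a sound learner matches the bound within a factor $O(\log^2d)$. In the same range, a learner that need only be correct with probability $0.9$ uses $O(d^2/\varepsilon)$ samples and $O(d^2\log(d/\varepsilon))$ bits. The additional memory is therefore the cost of the worst-case certificate.

## I. Introduction

Set-based learning certifies a controller against every model that bounded disturbances could explain. Modares, Ghiasi, Kiumarsi and Modares [1] do this recursively with constrained matrix zonotopes (CMZs) [2], [3]. After each batch of data, a posterior model set replaces the prior, and a linear program returns a gain that makes the safe set $\lambda$-contractive. They argue that the scheme converges at rate $O(1/T)$ in the number $T$ of online samples, and note that the size of its gain variable does not depend on $T$. The posterior, however, grows with every informative batch. This paper asks how far it can be compressed without slowing the learning.

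When all data are kept, the $1/T$ rate is well understood. Under suitable excitation and boundary conditions, upper bounds are given in [4]–[6], and a minimax lower bound in [7]. Recursive identifiers of fixed complexity use ellipsoids [8], parallelotopes [9] or polytopes with fixed normals [10]. These works analyze particular representations, and do not bound what an arbitrary representation can achieve.

Representation-free memory bounds come from learning theory [11]. For linear problems with $d$ unknowns, the threshold in [12]–[14] is quadratic in $d$. The closest of these is [13], where finding an approximate null vector of $d-1$ random vectors is shown to need $\Omega(d^2)$ bits. Bounds of the form "example dimension times model description length" are proved in [15] for certain classification problems. Those results concern finding a good predictor. In our example a good gain can be found with little memory, and the difficulty lies in certifying it.

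We construct a family of systems that satisfies the model assumptions of [1], and prove the following for large $d$ and $2^{-d}\le\varepsilon\le d^{-2}$.

| Guarantee | Bits carried | Samples | Result |
|---|---|---|---|
| Sound, batches of at most $cd^2/(\varepsilon\log d)$ samples | $M\ge d^2$ | $\Omega\big(\frac{d^2}{\varepsilon}\max\{1,\frac{d^3}{M\log d}\}\big)$ | Theorem 1 |
| Sound, one sample at a time | $M\ge Cd^2\log\frac d\varepsilon$ | $O\big(\frac{d^2}{\varepsilon}\max\{1,\frac{d^3\log d}{M}\}\big)$ | Theorem 2 |
| Correct with probability $0.9$, one sample at a time | $O(d^2\log\frac d\varepsilon)$ | $O\big(\frac{d^2}{\varepsilon}\big)$ | Theorem 3 |

Thus, on this family, no sound refinement of [1] with such batches can keep both a posterior of about the size of the model and the full-data sample complexity. To our knowledge, no memory–sample tradeoff of this kind was known for guaranteed identification or safe control.

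The lower bound rotates the informative samples of one unknown row, batch by batch, without changing what the learner remembers. The rotations are chosen so that a distant second plant explains all the data. Several ingredients have precedents. Packing of subspaces is used in [13], and harmonic analysis of random subspaces in [16]. Our dimension reduction follows the density-restoring arguments of [17], and Lemma 1 is a Remez-type inequality in the spirit of [18].

**Notations and Definitions.** The Euclidean norm is $\|\cdot\|$, and $\|X\|_\infty$ is the largest absolute row sum of a matrix $X$. Logarithms are natural. The letters $c,C$, with or without subscripts, denote positive absolute constants. Throughout, $d$ exceeds a sufficiently large absolute constant.

On a Euclidean space $V$, $\gamma$ is the standard Gaussian measure, $\|\cdot\|_\gamma$ is the $L^2(\gamma)$ norm, and $f_h$ is the Hermite component of degree $h$ of a function $f$. The Haar probability measure on the orthogonal group $O(V)$ is $\mu$. For unit vectors $\alpha,\beta$, the invariant probability measure on $\{O:O\alpha=\beta\}$ is $\mu_{\alpha,\beta}$. Averaging it over a uniform $\alpha$, or over a uniform $\beta$, gives $\mu$. We set
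$$q(s)=-\log\mathbb P(|N(0,1)|<s),\qquad I_0=\int_0^\infty\big(e^{q(s)/2}-1\big)\,ds<\infty,$$
$$\rho=e^{-12},\quad \kappa=\frac{\rho^2}{32},\quad \delta=\frac{\kappa}{69},\quad r=\Big\lfloor\frac{\delta d}{\log d}\Big\rfloor,\quad \Lambda=24\sqrt{\log d}.$$

We use four standard facts.

- **(F1)** [19] If $\|a_t\|\le1$ for all $t$, then $\gamma\{g:|a_t^\top g|<s_t\ \forall t\}\ge\exp(-\sum_tq(s_t))$.
- **(F2)** [20] An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/(2L^2)}$. If $a$ is uniform on the unit sphere of $\mathbb R^k$ and $\|v\|=1$, then $\mathbb Ee^{xv^\top a}\le e^{x^2/(2k)}$, so $\mathbb P(v^\top a\ge x)\le e^{-kx^2/2}$ for $x\ge0$. This sphere has an $x$-net of at most $(1+2/x)^k$ points.
- **(F3)** [21, Ch. 4] Suppose $f,f'$ depend only on the orthogonal projections $P_U,P_{U'}$ onto subspaces $U,U'$, respectively, and $\|P_UP_{U'}\|\le\rho$. Then $|\langle f_h,f'_h\rangle|\le\rho^h\|f\|_\gamma\|f'\|_\gamma$. Indeed, $f_h$ and $f_h'$ correspond to symmetric $h$-tensors over $U$ and $U'$.
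- **(F4)** [22] Suppose a class of sets has VC dimension at most $d+1$ and each set has probability at least $1/4$. Then $Cd$ independent points meet every set with probability at least $1-e^{-d}$.

**Definition 1 (Spread vector).** A vector $g\in\mathbb R^d$ is *spread* if $\|g\|\le2\sqrt d$ and $\|g\|_1>d/4$.

Let $g$ be standard Gaussian in a subspace $W\subseteq\mathbb R^d$ of dimension at least $d/2$. Then $\mathbb E\|g\|_1=\sqrt{2/\pi}\sum_i\|P_We_i\|\ge\sqrt{2/\pi}\,\dim W\ge0.39d$. Since $\|\cdot\|_1$ is $\sqrt d$-Lipschitz, (F2) gives
$$\mathbb P(g\text{ is not spread})\le2e^{-d/200}.\tag{1}$$

**Definition 2 (Regular slab system).** A *slab system* in $V$ is a finite family $(a_t,s_t)$ with $a_t\in V$, $\|a_t\|\le1$ and $s_t>0$. Its *body* is $\mathcal C=\{g:|a_t^\top g|<s_t\ \forall t\}$. A slab is *narrow* if $s_t<\Lambda$, and *wide* otherwise. The system is *regular* if:

- (R1) it has at most $d^2$ slabs, of which at most $\delta d$ are narrow;
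- (R2) $\sum_tq(s_t)\le r/10$;
- (R3) $\|\sum_{t\in S}\pm a_t\|^2\le36|S|$ for all index sets with $|S|\le r$ and all signs.

Subfamilies of a regular system are regular. The section of its body by a subspace is again the body of a regular system, obtained by projecting the $a_t$.

## II. Operations on Rotated Slab Systems

This section shows that regular bodies can be rotated to share a spread vector, even when each rotation is confined to a small prescribed set.

**Lemma 1.** *Let $\dim V\le d$, and let $p$ be a real polynomial on $V$ with $\|p_h\|_\gamma\le3e^{-6h}$ for all $h$. Suppose $|p|\le\xi$ on a Borel set $B$ with $\gamma(B)\ge1/(4d)$. Then, for every integer $D\ge1$,*
$$\mathbb E|p|\le\xi d^{4D}+288\,d\,e^{-D}+4e^{-d/4}.$$

*Proof:* Take independent standard Gaussians $g,g'$ in $V$, and write
$$g(\phi)=g\cos\phi+g'\sin\phi,\qquad F(\phi)=p(g(\phi))=\sum_{l\in\mathbb Z}f_le^{\mathrm il\phi}.$$
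Each $g(\phi)$ is standard Gaussian, and $p_h(g(\phi))$ is a trigonometric polynomial of degree at most $h$. Hence $\mathbb E|f_l|\le\sum_{h\ge|l|}\|p_h\|_\gamma\le4e^{-6|l|}$. With $\Gamma=\sum_l|f_l|e^{5|l|}$, we obtain
$$\mathbb E\Gamma\le9,\qquad \max_\phi|F^{(D)}(\phi)|\le D!\,5^{-D}\,\Gamma.\tag{2}$$

Fix $g'$ with $\|g'\|\le2\sqrt d$. For $0\le\phi\le d^{-2}$, the law of $g(\phi)$ is $N(g'\sin\phi,\cos^2\phi\,I)$. Its relative entropy with respect to $\gamma$ is at most $3d\phi^2\le3d^{-3}$. Pinsker's inequality gives $\mathbb P_g(g(\phi)\in B)\ge1/(8d)$.

Consequently, with probability at least $1/(16d)$ over $g$, the set $\{\phi\in[0,d^{-2}]:g(\phi)\in B\}$ has measure at least $\eta=1/(16d^3)$. By Markov's inequality, some such $g$ also satisfies $\Gamma\le32d\,\mathbb E_g\Gamma$.

For this $g$, the set of angles contains $D$ points with pairwise distances at least $\eta/(2D)$. Otherwise, $D-1$ intervals of length $\eta/D$ would cover it. Interpolate $F$ at these points and evaluate at $\pi/2$. The absolute values of the Lagrange coefficients sum to at most
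$$\sum_{i=1}^D\frac{(\pi D/\eta)^{D-1}}{(i-1)!\,(D-i)!}\le\Big(\frac{2\pi e}{\eta}\Big)^D\le d^{4D}.$$
By (2), the interpolation remainder is at most $(\pi/10)^D\Gamma\le e^{-D}\Gamma$. Thus
$$|p(g')|=|F(\pi/2)|\le\xi d^{4D}+32d\,e^{-D}\,\mathbb E_g\Gamma.$$
Integrate this over $\|g'\|\le2\sqrt d$. By (F2) and Cauchy–Schwarz, the remaining $g'$ contribute at most $\|p\|_\gamma e^{-d/4}\le4e^{-d/4}$. ∎

**Lemma 2.** *Let $d/2\le\dim V\le d$, let $\mathcal C$ be the body of a regular system in $V$, and let $E\subseteq O(V)$ be compact with $\mu(E)>0$. At least one of the following holds:*

*(a) $\gamma\big(\bigcup_{O\in E}O^\top\mathcal C\big)\ge1-1/(2d)$;*

*(b) there are unit vectors $\alpha,\beta$ with $\mu_{\alpha,\beta}(E)\ge e^{\kappa d}\mu(E)$.*

*Proof:* We first approximate $\mathbf 1_{\mathcal C}$ by functions of few directions. For a set $S$ of wide slabs, let $\psi_S$ be the indicator that all narrow slabs are satisfied and all slabs in $S$ are violated. It depends only on the projection onto
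$$U_S=\operatorname{span}\{a_t:t\text{ is narrow or }t\in S\}.$$
For $|S|\le r$, this space has dimension at most $2\delta d$.

Suppose $1\le|S|=i\le r$ and all slabs in $S$ are violated. Then $\sum_{t\in S}\pm a_t^\top g\ge\Lambda i$ for some choice of signs. By (R3), this has probability at most $2^ie^{-\Lambda^2i/72}=(2d^{-8})^i$. Together with (R1), this gives
$$\sum_{|S|=i}\|\psi_S\|_\gamma\le d^{-i},\qquad0\le i\le r.$$
Set $\psi=\sum_{|S|<r}(-1)^{|S|}\psi_S$. The Bonferroni inequalities give $|\mathbf 1_{\mathcal C}-\psi|\le\sum_{|S|=r}\psi_S$. Therefore
$$\|\mathbf 1_{\mathcal C}-\psi\|_\gamma\le d^{-r},\qquad\sum_{|S|<r}\|\psi_S\|_\gamma\le2.\tag{3}$$

Call $O,O'$ *far* if $|\langle O^\top v,O'^\top v'\rangle|\le\rho$ for all unit vectors $v\in U_S$ and $v'\in U_{S'}$ with $|S|,|S'|<r$. Assume that (a) fails. Put
$$H=\lceil(r\log d)/6\rceil,\qquad N=\lceil\rho^{-H}\rceil\le e^{3\delta d}.$$
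We show that $E$ does not contain $N$ pairwise far elements.

Suppose $O_1,\dots,O_N$ are such elements, and define
$$f(g)=\frac1N\sum_i\mathbf 1_{\mathcal C}(O_ig),\qquad\tilde f(g)=\frac1N\sum_i\psi(O_ig).$$
By (F3) and (3),
$$\|\tilde f_h\|_\gamma^2\le\|\psi_h\|_\gamma^2/N+4\rho^h.$$
Let $p=\sum_{h\le H}\tilde f_h$. For $h\le H$ we have $\|p_h\|_\gamma^2\le8\rho^h$, so $\|p_h\|_\gamma\le3e^{-6h}$. Summing over $h>H$ gives $\|\tilde f-p\|_\gamma^2\le8\rho^H$. Hence $\|f-p\|_\gamma\le4d^{-r}$.

Since (a) fails, $f$ vanishes on a set of measure greater than $1/(2d)$. By Chebyshev's inequality, $|p|\le8d^{1/2-r}$ on a set of measure at least $1/(4d)$. Lemma 1 with $D=\lfloor r/8\rfloor$ yields
$$\gamma(\mathcal C)=\mathbb Ef\le4d^{-r}+8d^{(1-r)/2}+288\,d\,e^{1-r/8}+4e^{-d/4}<e^{-r/10}.$$
This contradicts (F1) and (R2).

We now deduce (b). Choose a maximal pairwise far family $\{O_i\}\subseteq E$. It has fewer than $N$ members, and every other $O\in E$ fails to be far from one of them.

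Let $\mathcal U$ be the union of $(\rho/4)$-nets of the unit spheres of all $U_S$ with $|S|<r$. Then
$$|\mathcal U|\le(d^2+1)^r(1+8/\rho)^{2\delta d}\le e^{33\delta d}.$$
For almost every $O\in E$, there are $i$ and $\beta,\beta'\in\mathcal U$ with $\langle O^\top\beta,O_i^\top\beta'\rangle>\rho/2$. Some single triple $(i,\beta,\beta')$ therefore serves a subset of $E$ of measure at least $e^{-69\delta d}\mu(E)=e^{-\kappa d}\mu(E)$.

The measure of that subset is the integral of $\mu_{\alpha,\beta}(E)$ over the spherical cap $\{\alpha:\langle\alpha,O_i^\top\beta'\rangle>\rho/2\}$. By (F2), the cap has measure at most $e^{-\rho^2d/16}=e^{-2\kappa d}$. Hence some $\alpha$ in the cap satisfies (b). ∎

**Lemma 3.** *Let $J\le d$, and let $\mathcal C_1,\dots,\mathcal C_J$ be bodies of regular systems in $\mathbb R^d$. Let $E_1,\dots,E_J\subseteq O(d)$ be compact sets with*
$$\sum_b\log\frac1{\mu(E_b)}\le\frac{\kappa d^2}{8}.$$
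*Then every subspace $W_0$ of dimension at least $3d/4$ contains a spread vector $g$ for which there are $O_b\in E_b$ with $O_bg\in\mathcal C_b$ for all $b$.*

*Proof:* We maintain subspaces $W,W_1,\dots,W_J$ of equal dimension, and compact sets $E_b'$ of isometries $W\to W_b$. Every member of $E'_b$ is the restriction of a member of $E_b$. Initially all the spaces are $\mathbb R^d$ and $E_b'=E_b$. Let $\Delta=\sum_b\log(1/\mu(E_b'))\ge0$, where $\mu$ denotes the invariant probability measure on the isometries in question.

A *reduction* uses unit vectors $\alpha\in W$ and $\beta_b\in W_b$. It replaces $W$ by $W\cap\alpha^\perp$ and $W_b$ by $W_b\cap\beta_b^\perp$. It replaces $E_b'$ by the restrictions of its members that send $\alpha$ to $\beta_b$. The new set has measure $\mu_{\alpha,\beta_b}(E_b')$, whose average over $\beta_b$ is $\mu(E_b')$. For any $\alpha$, each $\beta_b$ can therefore be chosen so that this measure does not decrease.

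First use such reductions to reach $W=W_0$. Then identify each $W_b$ with $W$ by an isometry, and apply Lemma 2 to $\mathcal C_b\cap W_b$ and $E_b'$. If (b) holds for some $b$, reduce with the vectors it provides, and choose the other target vectors as above. This lowers $\Delta$ by at least $\kappa d$. It can happen at most $d/8$ times, so $\dim W\ge d/2$ throughout.

When the process stops, (a) holds for every $b$. A standard Gaussian vector in $W$ then belongs to all $J$ unions with probability at least $1/2$. By (1), one such vector is spread. ∎

**Lemma 4.** *Put $\ell=\delta d/(50I_0\log d)$, and let $\sigma>0$ and $\tau\le\ell/\sigma$. For $t=1,\dots,\tau$, let $a_t$ be uniform on the unit sphere of $\mathbb R^d$ and $s_t$ uniform on $[0,1/\sigma]$, all independent. With probability at least $1-d^{-3}$, the slabs with $s_t\le2\sqrt d$ form a regular system.*

*Proof:* The two counts in (R1) are binomial, with means at most $2\ell\sqrt d=o(d^2)$ and $\ell\Lambda=o(d)$. By Chernoff's bound, (R1) fails with probability $e^{-\Omega(d)}$.

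Since $\mathbb Ee^{q(s_t)/2}\le1+\sigma I_0$, condition (R2) fails with probability at most $e^{I_0\ell-r/20}\le e^{-r/50}$.

For (R3), condition on widths that satisfy (R1), and fix $S$ and the signs. By (F2) and a $\frac12$-net,
$$\mathbb P\Big(\Big\|\sum_{t\in S}\pm a_t\Big\|>6\sqrt{|S|}\Big)\le5^de^{-9d/2}\le e^{-2d}.$$
There are at most $(2d^2+1)^r\le e^{3\delta d}$ signed sets, so a union bound completes the proof. ∎

## III. Problem Formulation

Consider the system with state $x=(y,z)\in\mathbb R^d\times\mathbb R^d$, input $u\in\mathbb R^d$ and dynamics
$$y(t+1)=\Theta z(t)+u(t)+w^y(t),\qquad z(t+1)=w^z(t),\qquad x(0)=0.\tag{4}$$
The measured states $z$ act on $y$ through an unknown matrix $\Theta$, which the controller should cancel.

**Assumption 1.** The prior is the matrix zonotope $\mathcal M_{prior}=\{\Theta:|\Theta_{ij}|\le1/(4d)\ \forall i,j\}$.

**Assumption 2.** The safe set is $\mathcal S_s=[-1,1]^{2d}$. A disturbance is *admissible* if $w(t)\in\mathcal Z_w=[-\frac12,\frac12]^{2d}$ for all $t$.

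**Assumption 3.** Sample complexity is measured with $w^y(t)$ uniform on $[-\frac12,\frac12]^d$ and $w^z(t)$ uniform on the sphere of radius $\frac12$, all independent.

Every plant in the prior is stable, so Assumptions 1–4 of [1] hold. For $u=Kx$ with $K=[K_y\ \ K_z]$, the least contraction factor of $\mathcal S_s$ is
$$\lambda(K,\Theta)=\tfrac12+\big\|[K_y\ \ \ \Theta+K_z]\big\|_\infty.\tag{5}$$
The gain $K=0$ gives $\lambda\le3/4$ throughout the prior, and the optimum is $1/2$. We call $K$ *$\varepsilon$-optimal* for $\Theta$ if $\lambda(K,\Theta)\le\frac12+\varepsilon$.

An *$M$-bit learner* operates over a horizon $T$, divided in advance into batches of at most $T^s$ steps. It starts from a fixed word in $\{0,1\}^M$.

- Within a batch, each input is an arbitrary Borel function of the time, the word and the states observed so far in that batch, including its initial state.
- At the end of the batch, the word is replaced by an arbitrary Borel function of the time, the word and all states of the batch.
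- After time $T$, the word determines either a gain or the answer "no certificate."

Computation and storage within a batch are unrestricted. The learner is *sound* if, for every $\Theta\in\mathcal M_{prior}$ and every admissible disturbance, the state stays in $\mathcal S_s$ and any returned gain is $\varepsilon$-optimal for $\Theta$.

Any sound finite-precision variant of Algorithm 1 in [1] is such a learner. Its word contains the posterior, the retained offline data and the current gain. Its offline samples count toward $T$.

**Problem 1: Certified Safe Learning with Bounded Memory.** Under Assumptions 1–3, find the least $T$ for which a sound $M$-bit learner returns a gain with constant probability.

## IV. Lower Bound for Direct and Indirect Learning

**Theorem 1.** *Consider the system (4) under Assumptions 1–3. There are absolute constants $c,d_0>0$ such that the following holds whenever*
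$$d\ge d_0,\qquad0<\varepsilon\le d^{-2},\qquad M\ge d^2,\qquad T^s\le\frac{cd^2}{\varepsilon\log d}.$$
*If a sound $M$-bit learner returns a gain with probability at least $1/2$ when $\Theta=0$, then*
$$T\ge\frac{cd^2}{\varepsilon}\max\Big\{1,\frac{d^3}{M\log d}\Big\}.\tag{6}$$

*Proof:* Let $\Theta=0$, and set
$$\sigma=\frac{8\varepsilon}{d},\qquad a(t)=2z(t),\qquad s_j(t)=\frac{1-2|w^y_j(t)|}{\sigma}.$$
The $s_j(t)$ are independent and uniform on $[0,1/\sigma]$.

*Step 1: A second plant.* Suppose that an admissible run has a row $j$ and a spread vector $g$ with
$$|a(t)^\top g|\le s_j(t)\qquad\text{for all }0\le t<T.\tag{7}$$
We claim that the learner returns no gain on this run.

The matrix $\Theta'=\sigma e_jg^\top$ belongs to the prior, since its entries have magnitude at most $16\varepsilon/\sqrt d$. It produces the same trajectory with the disturbance $w^y-\Theta'z$, which is admissible by (7). A returned gain would thus be $\varepsilon$-optimal for both plants. By (5), this forces $\sigma\|g\|_1\le2\varepsilon$, whereas $g$ is spread.

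*Step 2: The bound without a memory restriction.* Since $q\le2(e^{q/2}-1)$, we have $\mathbb E\sum_tq(s_1(t))\le2I_0\sigma T$. Suppose this is at most $d/4000$. Then $\sum_tq(s_1(t))\le d/400$ with probability at least $0.9$.

On that event, (F1) and (1) give a spread $g$ satisfying (7) for $j=1$. The learner would return a gain with probability at most $0.1$. Hence
$$T\ge c_1d^2/\varepsilon.\tag{8}$$

*Step 3: Epochs and rotations.* Let $\tau_0=\lfloor\ell/\sigma\rfloor$, with $\ell$ as in Lemma 4. For small $c$, we have $T^s\le\tau_0$. Group consecutive batches greedily into $J$ epochs of at most $\tau_0$ steps. Any two consecutive epochs then contain more than $\tau_0$ steps in total. We will prove
$$JM>c_2d^3,\qquad c_2=\kappa/32.\tag{9}$$
Suppose that (9) fails. In particular, $J\le c_2d$.

Epoch $b$ consists of the steps $t_{b-1}\le t<t_b$, where step $t$ leads from $x(t)$ to $x(t+1)$. Its first and last steps are *end steps*. Any other step $t$ is *relevant to row $j$* if $s_j(t)\le2\sqrt d$. It is *private* if it is relevant to exactly one row.

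We generate the random disturbance in the following way.

1. Draw $w^y(t)$ as usual, except at the last step of each epoch.
2. For that last step, draw an independent $\chi_b$ uniform on $[0,1)^d$. Let $y(t_b)$ be the unique point of $u(t_b-1)+[-\frac12,\frac12)^d$ congruent to $\chi_b$ modulo $\mathbb Z^d$.
3. Draw independent uniform unit vectors $a^\circ(1),\dots,a^\circ(T)$ and independent Haar rotations $O_{b,j}$, and set $a^\circ(0)=0$. Put $a(t)=O_{b,j}^\top a^\circ(t)$ if $t$ is a private step of row $j$ in epoch $b$. Put $a(t)=a^\circ(t)$ otherwise.

The disturbance implied by item 2 is uniform on the cube, whatever the past. Given the draws in items 1 and 2 and the rotations, the vectors $a(1),\dots,a(T)$ are independent and uniform. The resulting law is therefore that of Assumption 3.

Soundness gives $y(t_b)\in[-1,1]^d$. Once $\chi_b$ is fixed, $y(t_b)$ has at most $3^d$ possible values. This limits the information that the learner can store in the plant itself.

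Let $\omega$ denote all the draws other than the rotations. Let $\mathcal C_{b,j}$ be the body of the slabs $(a^\circ(t),s_j(t))$ over the private steps of row $j$ in epoch $b$. We can fix $\omega$ with three properties.

(i) *All these slab systems are regular.* By Lemma 4, this fails with probability at most $Jd\cdot d^{-3}\le1/d$.

(ii) *At most $d/4$ rows have more than $d/8$ relevant steps that are not private.* The expected number of such row–step pairs is at most
$$Td^2(2\sigma\sqrt d)^2\le4J\ell\sigma d^3\le32\,d\ell=o(d^2),$$
where we used $\varepsilon\le d^{-2}$. By Markov's inequality, (ii) fails with probability $o(1)$.

(iii) *Given $\omega$, a gain is returned with probability at least $1/4$.* This holds with probability at least $1/3$.

*Step 4: A row about which little is remembered.* Let $\pi_b$ be the pair consisting of the word at time $t_b$ and $y(t_b)$. Given $\omega$, it has at most $2^M3^d\le e^M$ possible values. It is a Borel function of $\pi_{b-1}$ and $(O_{b,1},\dots,O_{b,d})$, because $\omega$ fixes the states $z(t_b)$ shared by adjacent epochs.

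By (iii), some sequence $(\pi_1,\dots,\pi_J)$ that leads to a returned gain has probability at least $e^{-JM}/4$. The event that this sequence occurs is a product $F_1\times\dots\times F_J$, with $F_b\subseteq O(d)^d$. By inner regularity, we may shrink the $F_b$ to compact sets whose product has measure at least $e^{-2JM}$.

Let $E_{b,j}$ be the $j$-th coordinate projection of $F_b$. Since $F_b\subseteq\prod_jE_{b,j}$,
$$\sum_{j=1}^d\sum_{b=1}^J\log\frac1{\mu(E_{b,j})}\le2JM\le\frac{\kappa d^3}{16}.$$
For at least $d/2$ rows, the inner sum is at most $\kappa d^2/8$. By (ii), one of these rows, say $j$, has at most $d/8$ relevant steps that are not private.

*Step 5: The contradiction.* Let $W_0$ be the orthogonal complement of the vectors $a^\circ(t)$, taken over all end steps and all nonprivate steps relevant to $j$. Its codimension is at most $2J+d/8\le d/4$.

Lemma 3 gives a spread $g\in W_0$ and rotations $O_{b,j}\in E_{b,j}$ with $O_{b,j}g\in\mathcal C_{b,j}$. Extend each $O_{b,j}$ to a tuple in $F_b$. The resulting run is admissible, follows $(\pi_1,\dots,\pi_J)$ and returns a gain. It also satisfies (7):

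- at private steps of row $j$, $|a(t)^\top g|=|a^\circ(t)^\top O_{b,j}g|<s_j(t)$;
- at end steps and at nonprivate steps relevant to $j$, $a(t)^\top g=0$;
- at all remaining steps, $|a(t)^\top g|\le2\sqrt d<s_j(t)$.

This contradicts Step 1 and proves (9).

If $M\le c_2d^3$, then (9) gives $J\ge2$, and
$$T\ge\frac{J\tau_0}{3}\ge\frac{c_3d^5}{\varepsilon M\log d}.$$
Together with (8), this proves (6). If $M>c_2d^3$, then (6) follows from (8) after decreasing $c$. ∎

**Remark 1.** The learner need not construct a model, so direct and indirect methods are both covered. The theorem applies even to a verifier that only decides whether to certify $K=0$. It also covers randomized learners that are sound for every seed, since a good seed can be fixed.

**Remark 2.** An interval matrix, a matrix ellipsoid and a collection of sample covariance matrices each consist of $O(d^2)$ numbers. Suppose a sound learner retains only such data, with $O(\log(d/\varepsilon))$ bits per number. Under the hypotheses of Theorem 1, it needs
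$$\Omega\Big(\frac{d^3}{\varepsilon\log d\,\log(d/\varepsilon)}\Big)$$
samples, whatever its update rule. Batches longer than the theorem allows are not a cheap alternative, since buffering one takes $\Omega(d^3/(\varepsilon\log d))$ numbers.

**Remark 3.** Lemma 4 of [1] imposes a whole matrix inequality by adding a single generator. That formula can discard consistent models. In its notation, take $\mathcal M=[-1,1]^{1\times2}$, $X=I_2$ and $F=0$. The formula returns only the diagonal of the true intersection $[-1,0]^2$. One slack generator per scalar inequality restores exactness. None of our proofs uses that lemma.

## V. Robust Safe Control Design with Bounded Memory

This section shows that Theorem 1 is tight up to a factor $O(\log^2d)$. The learner keeps only samples that lie near the boundary of the disturbance set, and does so for as many rows at a time as its memory allows.

We apply $u\equiv0$, which is safe by (5), and discard the step $t=0$. For a row $\theta^\top=\Theta_{j,:}$ with estimate $\hat\theta$, write
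$$e=\theta-\hat\theta,\qquad a=2z(t),\qquad\nu=2w^y_j(t).$$
The learner observes the residual
$$\varrho=2y_j(t+1)-\hat\theta^\top a=e^\top a+\nu.$$
Under Assumption 3, $a$ is a uniform unit vector and $\nu$ is independent and uniform on $[-1,1]$.

Put $b=\operatorname{sign}(\varrho)a$ and $s=1-|\varrho|$. For every admissible disturbance, $e^\top b+s\ge0$.

Suppose $\|e\|\le R$. Round the entries of $b$ to multiples of $d^{-2}$, and round $s$ to a multiple of $Rd^{-3/2}$, obtaining $\tilde b$ and $\tilde s$. For any $\|e'\|\le R$, this changes $e'^\top b+s$ by at most $2Rd^{-3/2}$. Hence $e'=e$ passes the test
$$e'^\top\tilde b+\tilde s\ge-2Rd^{-3/2}.\tag{10}$$

Let $C_1$ be a large constant, and set $I=\lceil\log_2(1/\varepsilon)\rceil$ and $\tau_R=\lceil C_1d^{3/2}/R\rceil$.

**Algorithm 1: Certified Learning with $k$ Active Rows**

1. Set $\hat\Theta=0$, and divide the rows into $\lceil d/k\rceil$ groups of at most $k$.
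2. For $R=2^{-i}/\sqrt d$ with $i=0,\dots,I-1$, and for each group in turn, perform Steps 3–5.
3. Observe $\tau_R$ samples. For each row of the group, store the test (10) whenever $|\varrho|\ge1-10R/\sqrt d$, keeping at most $30C_1d$ tests.
4. For each such row, let $Y$ be the set of $e'$ with $\|e'\|\le R$ that pass its stored tests. If $\operatorname{diam}Y>R/4$, answer "no certificate."
5. Otherwise, add a point of $Y$ to $\hat\theta$, round its entries to multiples of $\varepsilon/(32d)$, and erase the tests.
6. Return $K=[0\ \ {-\hat\Theta}]$.

**Theorem 2.** *Consider the system (4) under Assumptions 1–3. There are absolute constants $C,d_0$ such that the following holds for $d\ge d_0$, $2^{-d}\le\varepsilon\le d^{-2}$ and $M\ge Cd^2\log(d/\varepsilon)$. For a suitable $k$, Algorithm 1 is a sound $M$-bit learner with $T^s=1$ and*
$$T\le\frac{Cd^2}{\varepsilon}\max\Big\{1,\frac{d^3\log d}{M}\Big\}.$$
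*For every $\Theta\in\mathcal M_{prior}$, it returns a gain with probability at least $0.9$.*

*Proof:* We first prove soundness. Initially $\|e\|\le1/\sqrt d$ for every row. If $\|e\|\le R$, then $e\in Y$ for every admissible disturbance. Since $R>\varepsilon/\sqrt d$, the rounding error in Step 5 is at most $R/64$. The new error is therefore at most $R/4+R/64\le R/2$. At the end, $\|e\|_1\le\sqrt d\,\|e\|\le\varepsilon$ for every row, so $K$ is $\varepsilon$-optimal by (5).

We next bound the probability that one row fails in one stage. Condition on $e$, which is independent of the samples used in that stage.

A sample meets the condition in Step 3 with probability at most $10R/\sqrt d+\mathbb E|e^\top a|\le11R/\sqrt d$. By Chernoff's bound, the cap on the number of tests is reached with probability at most $e^{-d}$.

Call a sample *sharp* if $1-|\nu|\le R/(100\sqrt d)$. With probability at least $1-e^{-d}$, there are at least $C_1d/200$ sharp samples. Their vectors $b^\circ=\operatorname{sign}(\nu)a$ are independent and uniform on the sphere. For each unit vector $v$, consider the set
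$$\Big\{b^\circ:\ v^\top b^\circ\le-\frac1{2\sqrt d},\quad e^\top b^\circ\ge-\frac{5R}{\sqrt d}\Big\}.\tag{11}$$
Its probability is at least $\mathbb P(N(0,1)\le-\frac12)-o(1)-\frac1{25}\ge\frac14$. These sets are half-spaces intersected with one fixed set. By (F4), with probability at least $1-e^{-d}$, each of them contains a sharp sample.

A sharp sample in (11) meets the condition in Step 3, has $b=b^\circ$, and satisfies $e^\top b+s=1-|\nu|$. Suppose $\|e'\|\le R$ and $\|e'-e\|\ge R/8$, and take $v$ in the direction of $e'-e$. The corresponding sample gives
$$e'^\top b+s\le\frac{R}{100\sqrt d}-\frac{R}{16\sqrt d}<-4Rd^{-3/2},$$
so $e'$ fails (10). Thus $\operatorname{diam}Y\le R/4$, except with probability $3e^{-d}$. There are $dI\le d^2$ row–stage pairs, so the total failure probability is below $0.1$.

Finally, we count resources. The estimates take $O(d^2\log(d/\varepsilon))$ bits. A stored test has $b\in[-1,1]^d$ and $|s|\le R\sqrt d$, so it takes $O(d\log d)$ bits. Each active row therefore needs $O(d^2\log d)$ bits, and we may take
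$$k=\min\Big\{d,\Big\lfloor\frac{M}{C_2d^2\log d}\Big\rfloor\Big\}\ge1.$$
The horizon is $1+\lceil d/k\rceil\sum_R\tau_R=O(d^3/(k\varepsilon))$, as claimed. ∎

**Remark 4.** Theorem 2 bounds the memory carried between samples. We do not claim that the diameter test in Step 4 runs in polynomial time.

## VI. Learning Without a Worst-Case Certificate

We now show that soundness is what makes the larger memory necessary.

**Theorem 3.** *Consider the system (4) under Assumptions 1–3, with $d$ sufficiently large and $2^{-d}\le\varepsilon\le d^{-2}$. There is a learner with $T^s=1$, $M=O(d^2\log(d/\varepsilon))$ and $T=O(d^2/\varepsilon)$ that always keeps the state safe. For every $\Theta\in\mathcal M_{prior}$, its returned gain is $\varepsilon$-optimal with probability at least $0.9$.*

*Proof:* Apply $u\equiv0$ and use the stages of Algorithm 1, now for all rows simultaneously. In the stage with radius $R$, accumulate for each row the sum $\Sigma$ of the $\tau=\tau_R$ vectors
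$$X=\operatorname{sign}(\varrho)\,a\,\mathbf 1\{|\varrho|>1\}.$$
Then add $(2d/\tau)\Sigma$ to $\hat\theta$.

Suppose $\|e\|\le R$. Given $a$, the event $|\varrho|>1$ has probability $|e^\top a|/2$, and on it $\operatorname{sign}\varrho=\operatorname{sign}(e^\top a)$. Hence $\mathbb EX=\mathbb E[aa^\top]e/2=e/(2d)$.

For a unit vector $v$ and $0\le\zeta\le\sqrt d$, Hölder's inequality and (F2) give
$$\mathbb E\big[(v^\top X)^2e^{\zeta|v^\top X|}\big]=\tfrac12\mathbb E\big[(v^\top a)^2e^{\zeta|v^\top a|}\,|e^\top a|\big]\le C_3Rd^{-3/2},$$
with $C_3\ge1$. It follows that $\log\mathbb E\exp(\zeta v^\top(X-\mathbb EX))\le C_3\zeta^2Rd^{-3/2}$. Taking $\zeta=\sqrt d/(32C_3)$ and $C_1$ large yields
$$\mathbb P\Big(v^\top(\Sigma-\mathbb E\Sigma)\ge\frac{\tau R}{16d}\Big)\le\exp\Big(-\frac{\tau R}{1024\,C_3\sqrt d}\Big)\le e^{-3d}.$$
A $\frac12$-net now gives $\|(2d/\tau)\Sigma-e\|\le R/4$ with probability at least $1-e^{-d}$.

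To use finite precision, round the entries of each summand to multiples of $1/(\tau d)$. Round $\hat\theta$ as in Algorithm 1, and clip its entries to $[-2,2]$. The new error is still at most $R/2$, and each stored entry takes $O(\log(d/\varepsilon))$ bits. A union bound over the at most $d^2$ row–stage pairs completes the proof. ∎

## VII. Conclusion

On the family (4), with $2^{-d}\le\varepsilon\le d^{-2}$ and batches as in Theorem 1, sound learning from $O(d^2/\varepsilon)$ samples requires $\Omega(d^3/\log d)$ bits, and $O(d^3\log d)$ bits suffice. Below this threshold, and down to memory of order $d^2\log(d/\varepsilon)$, the sample complexity is inversely proportional to the memory, up to logarithmic factors. This limits every compression of the posterior in [1], whether by CMZs or by any other representation.

The results are asymptotic. The constants were not optimized, and the threshold $d_0$ in our proof is very large. The lower bound uses isotropic regressors outside the learner's control and a certificate that never fails. It remains open to close the $\log^2d$ gap, to treat $\varepsilon>d^{-2}$, and to determine the tradeoff for randomized certificates that may fail with small probability against each fixed disturbance sequence.
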